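# The Optimal Dimension for Preserving Volumes and Distances to Affine Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ consist of $n$ points in a Euclidean space, let $2\le k\le n$, and let $0<\varepsilon\le\frac14$. Magen proved that $O(\varepsilon^{-2}k\log n)$ dimensions suffice to preserve, to within $1+\varepsilon$, the heights and normalized volumes of all simplices with at most $k$ vertices in $X$. For volumes, Magen and Zouzias lowered this to $O(k/\varepsilon+\varepsilon^{-2}\log n)$. We determine both optimal dimensions, up to absolute constants, for all $n,k,\varepsilon$. For volumes the answer is
$$\min\Big\{n,\ \frac k\varepsilon+\frac{\log n}{\varepsilon^2},\ \frac{k}{\varepsilon^2}\log\Big(2+\frac{\varepsilon^2n}{k}\Big)\Big\},$$
and for distances to affine hulls it is
$$\min\Big\{n,\ \frac{k}{\varepsilon^2}\log\frac{en}{k},\ \frac{k^2}{\varepsilon^2}\log\Big(2+\frac{\varepsilon^2n}{k^2}\Big)\Big\}.$$
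The upper bounds are attained by linear maps, and the lower bounds hold for arbitrary maps. The case $k=2$ is the Larsen–Nelson conjecture, recently settled by Jain.

## 1 Introduction

The number of dimensions needed to represent the distances among $n$ Euclidean points is now well understood. Johnson and Lindenstrauss [JL84] obtained distortion $1+\varepsilon$ by a random projection onto $O(\varepsilon^{-2}\log n)$ dimensions. Larsen and Nelson [LN17] and Alon and Klartag [AK17] proved a lower bound of order $\min\{n,\varepsilon^{-2}\log(2+\varepsilon^2n)\}$. Jain [Jai26] matched it with a linear map adapted to the points.

A point set also determines areas, volumes, and distances from points to lines and planes. Following Feige's work on volume respecting embeddings [Fei00], Magen [Mag02] showed that $O(\varepsilon^{-2}k\log n)$ dimensions preserve all of these for subsets of at most $k$ points. The standard union bound over subspaces [Sar06, BDDW08] sharpens $\log n$ to $\log(en/k)$. When only volumes matter, Magen and Zouzias [MZ08] showed that $O(k/\varepsilon+\varepsilon^{-2}\log n)$ dimensions are enough. All three results use random projections, and they leave open how much a better chosen map can save.

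*Our Result:* We answer this question for both problems (Theorem 1). In each formula of the abstract, the first term is trivial, the second comes from a random projection, and the third is a new upper bound. The third term gains more than a constant factor only at high accuracy, $\varepsilon\le n^{-1/2+o(1)}$. Our lower bounds show that no further gain is possible in any range. In particular, Magen's factor $k$ is necessary for affine distances, even for nonlinear maps.

For example, take $\varepsilon^2=(\log n)/n$ and $k\approx\sqrt{\log n}$. The bound of [MZ08] then gives no reduction at all, whereas the optimal dimension for volumes is of order $n\log\log n/\sqrt{\log n}$. This is $k$ times the optimal dimension for distances, although $k/\varepsilon$ is negligible. So the natural common extension of [MZ08] and [Jai26], namely $O(k/\varepsilon+\varepsilon^{-2}\log(2+\varepsilon^2n))$, is false.

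For the upper bound we follow Jain's scheme of repeatedly lowering the rank of a positive semidefinite matrix. In dimension $d$, his step controls $m$ vectors with error $O(\sqrt{\log(2+m/d^2)/d})$. Its advantage over a random projection is lost already at $m=n^3$, so we cannot afford a test vector for every simplex. Our new ingredient is Lemma 1, which controls all spans at once.

The lower bounds begin with an encoding argument that uses sparse inner products as in [LN17] and random rounding as in [AK17]. We strengthen its conclusion: the errors of any low-dimensional representation must *fluctuate* on every large set of points, once some points are discarded. This lets us assemble, one vertex at a time, a simplex on which many small errors act in the same direction.

*Applications.* Section 5 draws consequences for angles, largest simplices and projective clustering.

## 2 Preliminaries and Notation

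Logarithms are natural, and $O(\cdot)$, $\lesssim$, $\gtrsim$, $\asymp$ hide absolute constants. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. For a finite set $S$, let $\mathrm{Vol}(S)$ be the $(|S|-1)$-dimensional volume of its convex hull, and let $\mathrm{ad}(x,S)$ be the distance from $x$ to its affine hull. Images $f(S)$ are counted with multiplicity. We consider two conditions on a map $f:X\to\mathbb R^t$:
$$\frac{\mathrm{Vol}(S)}{(1+\varepsilon)^{|S|-1}}\le \mathrm{Vol}(f(S))\le \mathrm{Vol}(S)\qquad(S\subseteq X,\ 2\le|S|\le k),\tag{V}$$
$$\frac{\mathrm{ad}(x,S)}{1+\varepsilon}\le \mathrm{ad}(f(x),f(S))\le \mathrm{ad}(x,S)\qquad(x\in X,\ S\subseteq X,\ 1\le|S|<k).\tag{A}$$
Let $t_V(n,k,\varepsilon)$ and $t_A(n,k,\varepsilon)$ be the least $t$ for which every Euclidean set of at most $n$ points has a map satisfying (V) and (A), respectively. A volume is a normalized product of heights, so (A) implies (V). Thus $t_V\le t_A\le n-1$, and the main theorem of [Mag02] is a bound on $t_A$.

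We use the following known results.

**(F1)** [MZ08] $t_V\lesssim k/\varepsilon+\varepsilon^{-2}\log n$, by a linear map.

**(F2)** [LN17, AK17] $t_V(n,2,\varepsilon)\gtrsim\min\{n,\varepsilon^{-2}\log(2+\varepsilon^2n)\}$.

**(F3)** Let $\gamma_F$ be the standard Gaussian measure on a subspace $F$, and let $\mathcal K,\mathcal K'$ be closed symmetric convex sets. Then $\gamma_F(\mathcal K\cap\mathcal K')\ge\gamma_F(\mathcal K)\gamma_F(\mathcal K')$ [Roy14]. For $F'\subseteq F$ we have $\gamma_{F'}(\mathcal K)\ge\gamma_F(\mathcal K)$ [And55].

**(F4)** (See [DS01].) A 1-Lipschitz function of a standard Gaussian vector deviates from its mean by at least $u$ in a given direction with probability at most $e^{-u^2/2}$. For $t\ge k$, the singular values of a standard Gaussian $t\times k$ matrix lie within $\sqrt k+u$ of $\sqrt t$ with probability at least $1-2e^{-u^2/2}$.

**(F5)** [MSS15] If a 0/1 matrix has at most $D$ ones in each row and column, then its ones can be given signs so that its operator norm is at most $2\sqrt D$.

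## 3 Preserving All Small Spans at Once

Fix $x_1,\dots,x_n\in\mathbb R^d$ with $d\le n$. For $S\subseteq[n]$, let $V_S=\mathrm{span}\{x_i:i\in S\}$, and let $P_S$ be the orthogonal projection onto $V_S$. We work in the space of symmetric $d\times d$ matrices with the Frobenius inner product. Let $G$ be a standard Gaussian vector of this space.

The first lemma uses subset selection with a penalty on the size of the subset, a device from regression [FG94].

**Lemma 1.** *For every $0<\eta<1$ there is a $C_\eta$ such that the following holds. Let $\lambda=C_\eta\log(en/d)$ and*
$$\mathcal K=\{M:\ \|P_SMP_S\|_F\le\sqrt\lambda\,|S|\ \text{ for all }S\subseteq[n]\}.$$
*Then some subspace $F$ of codimension at most $\eta d^2$ has $\gamma_F(\mathcal K)\ge\frac12e^{-\eta d^2}$.*

*Proof.* For $T\subseteq[n]^2$, let $\Pi_T$ be the orthogonal projection onto the span of the matrices $x_ix_j^\top+x_jx_i^\top$, $(i,j)\in T$. Note that $\Pi_{S\times S}M=P_SMP_S$.

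Choose $T$ to maximize $\|\Pi_TG\|_F^2-\lambda|T|$, and put $G'=G-\Pi_TG$. For any $S$, comparison with $T'=T\cup(S\times S)$ gives
$$\|P_SG'P_S\|_F^2\le\|\Pi_{T'}G'\|_F^2=\|\Pi_{T'}G\|_F^2-\|\Pi_TG\|_F^2\le\lambda|S|^2 .$$
So $G'\in\mathcal K$. Comparison with the empty set gives $\lambda|T|\le\|G\|_F^2$. By Markov's inequality, $|T|\le u:=2d^2/\lambda$ with probability at least $\frac12$.

For large $C_\eta$ we have $u\le\eta d^2$, and the number of sets of size at most $u$ is at most
$$(en^2/u)^u\le\exp\big(d^2(4/C_\eta+2(\log\lambda)/\lambda)\big)\le e^{\eta d^2}.$$
Hence one *fixed* such $T$ satisfies $\mathrm{Prob}(G-\Pi_TG\in\mathcal K)\ge\frac12e^{-\eta d^2}$. Take $F=\ker\Pi_T$. ∎

We turn this into a rank reduction by Rothvoss's nearest point argument [Rot17]. A proof of the pairwise case through that argument and Gaussian correlation is mentioned in [Jai26], as communicated by Zamir.

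**Lemma 2.** *There are absolute constants $\eta>0$ and $d_0$ such that, for $d\ge d_0$, some symmetric $M$ has $\mathrm{Id}+M\succeq0$, $\mathrm{rank}(\mathrm{Id}+M)\le(1-\eta/2)d$, and*
$$\|P_SMP_S\|_F\lesssim|S|\sqrt{\log(en/d)/d}\qquad\text{for all }S\subseteq[n].$$

*Proof.* Take $C_0\ge1$ with $\mathrm{Prob}(\|G\|\le C_0\sqrt d)\ge\frac12$. Put $\rho=1/(8C_0)$, and choose $\eta\le2^{-10}$ with $(3/\rho)^\eta\le e^{1/256}$. Let $\mathcal K,F$ come from Lemma 1, and let $\mathcal K_1=\mathcal K\cap\{\|M\|\le C_0\sqrt d\}$. By (F3), $\gamma_F(\mathcal K_1)\ge e^{-2\eta d^2}$ for large $d$.

Let $p=\lfloor\eta d\rfloor$. For a $p$-dimensional subspace $U_0\subseteq\mathbb R^d$, the space $F'=\{M\in F:MU_0=0\}$ has codimension at most $2\eta d^2$, and $\gamma_{F'}(\mathcal K_1)\ge e^{-2\eta d^2}$. By (F4), a standard Gaussian vector of $F'$ has expected distance at most $2\sqrt\eta\,d$ from $\mathcal K_1\cap F'$. Therefore $\mathbb E\,\mathrm{dist}(G,\mathcal K_1\cap F')\le4\sqrt\eta\,d\le d/8$, and
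$$\mathrm{dist}(G,\mathcal K_1\cap F')<d/4\tag{1}$$
fails with probability at most $e^{-d^2/128}$.

Take a $\rho$-net, in operator norm, of the $d\times p$ matrices with orthonormal columns. It yields at most $(3/\rho)^{pd}\le e^{d^2/256}$ subspaces $U_0$. The unit sphere of any subspace of dimension at most $p$ lies within $\rho$ of one of them. For large $d$ we can fix $G$ so that $\|G\|_F\ge d/2$ and (1) holds for all these $U_0$.

Put $b=\sqrt d/4$, and let $M_0$ be the point of $\mathcal K\cap\{\|M\|\le b\}$ nearest to $G$. Since $\|M_0\|_F\le d/4$, we have $\|G-M_0\|_F\ge d/4$. Let $U$ be the sum of the eigenspaces of $M_0$ for the eigenvalues $\pm b$.

Suppose $\dim U\le p$. Then (1) gives $M_1\in\mathcal K_1$ with $\|G-M_1\|_F<d/4$ and $\|M_1v\|\le\rho C_0\sqrt d=b/2$ for all unit $v\in U$. Unit vectors in an open neighbourhood of $U$ thus satisfy $|v^\top M_1v|\le b$. On the remaining unit vectors, $|v^\top M_0v|$ has a maximum strictly below $b$, by compactness. So for small $h>0$, the matrix $(1-h)M_0+hM_1\in\mathcal K$ has norm at most $b$ and is nearer to $G$ than $M_0$ is, a contradiction.

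Hence $\dim U>\eta d$, and one of $\pm M_0/b$ is the required matrix. ∎

For a linear map $A$ and a subspace $V$, let $\det(A|V)$ be the factor by which $A$ multiplies $(\dim V)$-dimensional volume in $V$. When $V$ is a line, this is the factor for lengths.

**Proposition 1.** *For any $n$ vectors and any $0<\delta\le1$, there is a linear map $A$ into $O(\delta^{-2}\log(2+\delta^2n))$ dimensions such that*
$$|\log\det(A|V)|\le\delta|S|\sqrt{\dim V}$$
*whenever $|S|\le1/\delta$ and $V$ is a nonzero subspace of $V_S$.*

*Proof.* Let $t=\lceil C\delta^{-2}\log(2+\delta^2n)\rceil$ with $C$ large, and start in the span of the vectors. While the current dimension $d_j$ exceeds $t$, apply Lemma 2 to the current vectors, map them by $(\mathrm{Id}+M)^{1/2}$, and pass to the range of this map. Write the bound of Lemma 2 at step $j$ as $\delta_j|S|$. The $d_j$ decrease geometrically, so if any step is taken,
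$$\sum_j\delta_j\lesssim\sqrt{\log(en/t)/t}.$$
For large $C$ the sum is therefore at most $\delta/2$.

On the current image of $V$, step $j$ has squared singular values $1+\mu_l$ with $\sum_l\mu_l^2\le\delta_j^2|S|^2\le\frac14$. It changes the logarithm of the volume by at most $\sum_l|\mu_l|\le\delta_j|S|\sqrt{\dim V}$. Now sum over $j$. ∎

## 4 Lower Bounds and the Optimal Dimension

### 4.1 Errors that Fluctuate

Let $m,q$ be integers, and put $N=mq$ and $a=1/(8\sqrt m)$. Given an $N\times N$ matrix $E$ and a constant $K$, we say that row $i$ *splits* a set $J$ of columns *at* $\theta\in\mathbb R$ if each of the inequalities
$$E_{ij}\ge\theta+a/8,\qquad E_{ij}\le\theta-a/8$$
holds for at least $|J|/(Kq)$ columns $j\in J$. The row *splits* $J$ if it does so at some $\theta$.

**Proposition 2.** *There are absolute constants $c_0>0$ and $K\in\mathbb N$ such that, for all $m,q\ge K$, some $Y\in\{0,\pm a\}^{N\times N}$ with $\|Y\|\le1$ has the following property. Let $u_i,v_j$ lie in the unit ball of $\mathbb R^t$, where $t\le c_0m\log q$, and put $E_{ij}=\langle u_i,v_j\rangle-Y_{ij}$. Then there is a set $J_0$ of at least $N/2$ columns such that every $J\subseteq J_0$ with $|J|\ge Kq$ is split by all but at most $N/50$ rows.*

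*Proof.* We take $c_0$ small and then $K$ large, and we may assume $t=\lfloor c_0m\log q\rfloor$. Put
$$g=10^4q,\qquad h=\lceil N/(2g)\rceil\le m/10^4,\qquad\rho=a/(40\sqrt{\log q}).$$
Let $B$ be a random $2N\times2N$ matrix with independent 0/1 entries of mean $1/q$.

A *layout* consists of disjoint column sets $J_1,\dots,J_h$ of size $g$ and row sets $I_1,\dots,I_h$ of size at least $N/100$. Its *positions* are the elements of $\bigcup_lI_l\times J_l$, and there are at least $N^2/200$ of them. The number of layouts is at most $(h+1)^{2N}2^{2Nh}\le e^{Nm/3000}$.

A *description* consists of a layout, $4N$ vectors $u'_i,v'_j\in\rho\mathbb Z^t$ of norm at most 2, and $2Nh$ numbers $b_{il}\in\{0,\pm a\}$. With $j_l=\min J_l$, its *prediction* is the set of positions $(i,j)\in I_l\times J_l$ for which
$$|\langle u'_i,v'_j-v'_{j_l}\rangle+b_{il}|>a/2.\tag{2}$$
Put $\xi=t/(m\log q)\le c_0$, so that $\rho\sqrt t=\sqrt\xi/320\le1$. By a volume comparison, each vector has at most $(13/(\rho\sqrt t))^t=q^{m\xi\log(4160/\sqrt\xi)}$ possible values. For small $c_0$ and large $K$ there are thus at most $q^{Nm/3000}$ descriptions.

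We can fix $B$ with the following three properties.

1. *It has at most $16Nm$ ones.* This has probability at least $\frac34$.
2. *The positions of every layout contain at least $Nm/400$ ones.* By Chernoff's bound, a given layout fails with probability at most $e^{-Nm/1600}$.
3. *Every prediction of size at most $17Nm$ contains fewer than $Nm/800$ ones.* A given prediction fails with probability at most $(13600e/q)^{Nm/800}\le q^{-Nm/1600}$.

By property 1, there are $N$ rows and $N$ columns with at most $16m$ ones each. Sign this submatrix using (F5), multiply it by $a$, and call the result $Y$. Then $\|Y\|\le1$.

Now let $u_i,v_j$ be given. Call a set of $g$ columns *quiet* if at least $N/100$ rows of $E$ have oscillation (maximum minus minimum) at most $a/4$ on it. We claim that there are no $h$ disjoint quiet sets.

Otherwise these sets and their rows form a layout. Round every coordinate of every $u_i,v_j$, independently and without bias, to an adjacent multiple of $\rho$. The resulting vectors $u_i',v_j'$ have norm at most 2. Apply Hoeffding's inequality to $\langle u_i'-u_i,v_j\rangle$ and, conditionally on $u_i'$, to $\langle u_i',v_j'-v_j\rangle$. It gives
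$$\mathrm{Prob}\big(|\langle u_i',v_j'\rangle-\langle u_i,v_j\rangle|\ge a/8\big)\le4e^{-a^2/(512\rho^2)}\le4q^{-3}.$$
So for some rounding, the errors at both $(i,j)$ and $(i,j_l)$ are below $a/8$ for all but $8N^2q^{-3}\le Nm/800$ positions $(i,j)$. Put $b_{il}=Y_{ij_l}$, and set the unused data of the description to zero.

At a nonexceptional position, the quantity inside the absolute value in (2) differs from $Y_{ij}$ by less than $|E_{ij}-E_{ij_l}|+a/4\le a/2$. Such a position is therefore predicted exactly when $B_{ij}=1$. By properties 1 and 2, the prediction has size at most $17Nm$ and contains at least $Nm/800$ ones. This contradicts property 3 and proves the claim.

Remove a maximal disjoint family of quiet sets. What remains is a set $J_0$ of at least $N/2$ columns with no quiet subset. Let $J\subseteq J_0$ have size at least $Kq\ge4g$, and pick a uniformly random $g$-subset of $J$. By Markov's inequality, all but at most $N/50$ rows have oscillation greater than $a/4$ on it with probability above $\frac12$.

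Fix such a row, and let $\ell=\lceil|J|/(4g)\rceil$. With probability above $\frac12$, the random subset misses the $\ell-1$ largest and the $\ell-1$ smallest entries of the row in $J$. So the $\ell$-th largest and $\ell$-th smallest entries differ by more than $a/4$, and the row splits $J$ at their midpoint. ∎

Since $\|Y\|\le1$, there are two orthonormal systems $x_1,\dots,x_N$ and $y_1,\dots,y_N$ with $\langle x_i,y_j\rangle=Y_{ij}$. We use them in Propositions 3 and 4. All our point sets contain $0$, and we translate the image so that $f(0)=0$. The absolute constant $\varepsilon_0>0$ is chosen last, small in terms of all the others.

### 4.2 Volumes

To first order, the change in the logarithm of a Gram determinant is the sum of the errors in its entries, weighted by the inverse Gram matrix. We place a Hadamard matrix inside that inverse, so that $r^2$ errors each receive weight of order $r^{-1/2}$.

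**Proposition 3.** *Let $\varepsilon\le\varepsilon_0$, let $r\le k/4$ be a power of two, and let $q\ge K$ be an integer with $q^{2r}\le1/\varepsilon$ and $rq\le\varepsilon^2n$. Then $t_V\gtrsim\varepsilon^{-2}r\log q$.*

*Proof.* Let $m=\lfloor c_1r/\varepsilon^2\rfloor$, with an absolute constant $c_1\le\frac19$ to be chosen. We have $r\le\log(1/\varepsilon)$. For small $\varepsilon_0$, it follows that $r\varepsilon$ is as small as we like, and that
$$m\ge K,\qquad ra^2\le\varepsilon,\qquad N/(4r)\ge1/\varepsilon\ge(Kq)^r.$$

Let $H$ be an orthogonal $r\times r$ matrix with entries $\pm r^{-1/2}$. In an $r$-dimensional space orthogonal to all $x_i,y_j$, take orthonormal bases $(w_\alpha)$ and $(z_\beta)$ with $\langle w_\alpha,z_\beta\rangle=H_{\alpha\beta}$. Colour the rows with $r$ colours as evenly as possible, and likewise the columns. Let $X$ consist of $0$, all $x_i,y_j,w_\alpha,z_\beta$, and the points
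$$w_\alpha\pm x_i\quad(i\text{ of colour }\alpha),\qquad z_\beta\pm y_j\quad(j\text{ of colour }\beta).$$
Then $|X|\le9N\le n$. Suppose $f:X\to\mathbb R^t$ satisfies (V) with $t\le c_0m\log q$. Apply Proposition 2 to $u_i=f(x_i)$ and $v_j=f(y_j)$. For signs $\sigma_\alpha$, rows $i_\alpha$ of colour $\alpha$ and columns $j_\beta$ of colour $\beta$, put
$$\Phi=\sum_{\alpha,\beta}\sigma_\alpha H_{\alpha\beta}E_{i_\alpha j_\beta}.$$

*Step 1: every choice has $|\Phi|\le C_1r\varepsilon$, with $C_1$ independent of $c_1$.* For $p,p'\in X$, let $D(p,p')=\langle f(p),f(p')\rangle-\langle p,p'\rangle$. Distances are preserved, so $D(p,p')=O(\varepsilon)$.

For $\sigma=\pm1$, the set $\{0,w_\alpha,x_i,w_\alpha+\sigma x_i\}$ has volume zero, and hence so does its image. Thus $f(w_\alpha+\sigma x_i)$ is a linear combination of the nearly orthonormal vectors $f(w_\alpha),f(x_i)$. Taking inner products with them shows that the coefficients are $1+O(\varepsilon)$ and $\sigma+O(\varepsilon)$. The same applies to $z_\beta+\tau y_j$ for $\tau=\pm1$. The four inner products between $f(w_\alpha),f(x_i)$ and $f(z_\beta),f(y_j)$ are $O(r^{-1/2})$. Therefore
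$$D(w_\alpha+\sigma x_i,\,z_\beta+\tau y_j)=\sigma\tau E_{ij}+\sigma D(x_i,z_\beta)+\tau D(w_\alpha,y_j)+D(w_\alpha,z_\beta)+O(\varepsilon/\sqrt r).\tag{3}$$

Consider the $2r$ vectors $p_\alpha=w_\alpha+\sigma\sigma_\alpha x_{i_\alpha}$ and $p'_\beta=z_\beta+\tau y_{j_\beta}$. Their Gram matrix is $\Gamma+\Theta$, where the entries of $\Theta$ are at most $a$ in absolute value and
$$\Gamma=\begin{pmatrix}2\,\mathrm{Id}&H\\H^\top&2\,\mathrm{Id}\end{pmatrix}\succeq\mathrm{Id},\qquad\Gamma^{-1}=\frac13\begin{pmatrix}2\,\mathrm{Id}&-H\\-H^\top&2\,\mathrm{Id}\end{pmatrix}.$$
Their images have Gram matrix $\Gamma+\Theta+\Delta$, where the entries of $\Delta$ are values of $D$. Both $\|\Theta\|_F^2$ and $\|\Delta\|_F^2$ are $O(r\varepsilon)$.

By (V), applied to these points together with $0$, the logarithms of the two Gram determinants differ by at most $4r\varepsilon$. For symmetric $W$ with $\|W\|_F\le\frac12$ we have
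$$\log\det(\Gamma+W)=\log\det\Gamma+\mathrm{tr}(\Gamma^{-1}W)+O(\|W\|_F^2).$$
Hence $\mathrm{tr}(\Gamma^{-1}\Delta)=O(r\varepsilon)$. Since also $\mathrm{tr}\,\Delta=O(r\varepsilon)$, we get $\sum_{\alpha,\beta}H_{\alpha\beta}D(p_\alpha,p'_\beta)=O(r\varepsilon)$. Substitute (3), multiply by $\sigma\tau$, and average over the four choices of $\sigma,\tau$. This leaves $\Phi=O(r\varepsilon)$.

*Step 2: some choice has $\Phi\ge r^{3/2}a/256$.* Call a column colour *good* if at least $N/(4r)$ of its columns lie in $J_0$. The colour classes have sizes between $N/(2r)$ and $2N/r$, so at least $r/8$ colours are good. For each colour $\beta$ we maintain a set $J^\beta$ of candidate columns. Initially it is the colour class, intersected with $J_0$ if $\beta$ is good.

There are $r$ rounds. In each we pick a row $i_\alpha$ of an unused colour $\alpha$. Let $\theta_{\alpha\beta}$ be a value at which this row splits $J^\beta$, if there is one, and otherwise a median of the row on $J^\beta$. Choose $\sigma_\alpha$ so that $\sum_\beta\sigma_\alpha H_{\alpha\beta}\theta_{\alpha\beta}\ge0$. Then keep in $J^\beta$ only the columns $j$ with
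$$\sigma_\alpha H_{\alpha\beta}(E_{i_\alpha j}-\theta_{\alpha\beta})\ge\begin{cases}a/(8\sqrt r)&\text{if the row splits }J^\beta,\\0&\text{otherwise.}\end{cases}$$
Each set shrinks by a factor of at most $Kq$. So all sets stay nonempty, and the good ones have size at least $Kq$ at the start of every round.

It remains to say how the rows are picked. In each of the first $\lceil r/2\rceil$ rounds, at least $N/4$ rows have unused colours, and each good set is split by all but $N/50$ of them. We pick one that splits at least half of the good sets. In later rounds any row of an unused colour will do. Taking $j_\beta$ from the final $J^\beta$ gives
$$\Phi\ge\frac r2\cdot\frac r{16}\cdot\frac a{8\sqrt r}=\frac{r^{3/2}a}{256}\ge\frac{r\varepsilon}{2048\sqrt{c_1}}.$$
For small $c_1$ this contradicts Step 1. Hence $t>c_0m\log q$. ∎

The term $k/\varepsilon$ has an elementary explanation.

**Lemma 3.** *$t_V\gtrsim\min\{n,k/\varepsilon\}$.*

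*Proof.* For $k=2$ use (F2). Otherwise let $s=k-1$, $N=n-1$ and $X=\{0,e_1,\dots,e_N\}$. Suppose $f$ satisfies (V) with $t\le N/2$; necessarily $t\ge s$. The Gram matrix of the $f(e_i)$ has rank at most $t$ and trace at most $N$. Its principal $s\times s$ minors are at least $(1+\varepsilon)^{-2s}$. Their sum is the $s$-th elementary symmetric function of the eigenvalues, which is at most $\binom ts(N/t)^s$ by Maclaurin's inequality. Thus
$$e^{-2s\varepsilon}\le\prod_{i<s}\frac{1-i/t}{1-i/N}\le\prod_{i<s}\Big(1-\frac i{2t}\Big)\le e^{-s(s-1)/(4t)},$$
and $t\ge(k-2)/(8\varepsilon)$. ∎

### 4.3 Distances to Affine Spaces

Suppose the affine hull of $S$ misses $0$, and let $p$ be its point nearest to $0$. Put $g(S)=p/\|p\|^2$. This vector lies in $\mathrm{span}\,S$, has inner product 1 with every point of $S$, and has norm $1/\mathrm{ad}(0,S)$. So for $|S|<k$, condition (A) gives
$$\|g(S)\|\le\|g(f(S))\|\le(1+\varepsilon)\|g(S)\|.\tag{4}$$
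For $k\ge3$, condition (A) also preserves collinearity. Together with the preservation of distances, this shows that whenever $\pm p\in X$,
$$f(-p)=-c_pf(p),\qquad(1+\varepsilon)^{-1}\le c_p\le1+\varepsilon.\tag{5}$$

**Lemma 4.** *Let $f$ satisfy (A) with $k\ge3$. Suppose $X$ contains $\pm p_1,\dots,\pm p_l$, where $l<k$ and the $p_i$ are orthogonal of length $\kappa$. Then for all signs $\sigma_i$,*
$$g\big(f(\{\sigma_ip_i\}_{i\le l})\big)=\kappa^{-2}\sum_i\lambda_if(p_i),\qquad\text{with }\ \|\lambda-\sigma\|_1=O(\varepsilon l).$$

*Proof.* By scaling, assume $\kappa=1$. Let $\Gamma$ be the Gram matrix of the $f(p_i)$. The distance from $f(p_i)$ to the span of the others lies in $[(1+\varepsilon)^{-1},1]$. So $\Gamma$ is invertible and $(\Gamma^{-1})_{ii}=1+O(\varepsilon)$. Let $W$ be the off-diagonal part of $\Gamma^{-1}$.

By (5), $\lambda=\Gamma^{-1}w$, where $w_i=1$ if $\sigma_i=1$ and $w_i=-1/c_{p_i}$ otherwise. By (4), $w^\top\Gamma^{-1}w=l+O(\varepsilon l)$, so $w^\top Ww=O(\varepsilon l)$. As $\sigma$ varies, $w$ runs over the vertices of a box containing $[-\frac12,\frac12]^l$. The form is affine in each coordinate, so the bound holds on the whole box. By scaling and polarization, $v^\top Ww=O(\varepsilon l)$ for all $v,w\in[-2,2]^l$. Hence $\|Ww\|_1=O(\varepsilon l)$. Finally, $\lambda_i-\sigma_i=(Ww)_i+O(\varepsilon)$. ∎

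**Proposition 4.** *Let $\varepsilon\le\varepsilon_0$, and let $1\le r\le s\le(k-1)/2$ and $q\ge K$ be integers with $q^{2(r-1)}\le1/\varepsilon$ and $rsq\le\varepsilon^2n$. Then $t_A\gtrsim\varepsilon^{-2}rs\log q$.*

*Proof.* Let $m=\lfloor c_2rs/\varepsilon^2\rfloor$, with an absolute constant $c_2\le\frac15$ to be chosen. For small $\varepsilon_0$ we have $m\ge K$ and $a^2rs\le\varepsilon$. Put $\kappa=\sqrt{r/s}$ and $X=\{0,\pm\kappa x_i,\pm y_j\}$, so that $|X|\le5N\le n$. Suppose $f$ satisfies (A) with $t\le c_0m\log q$. Apply Proposition 2 to $u_i=f(\kappa x_i)/\kappa$ and $v_j=f(y_j)$.

*Step 1: a bound on rectangles.* Take nonempty sets $I$ of at most $r$ rows and $J$ of at most $s$ columns, and signs $\sigma_i$. Let $S_1=\{\sigma_i\kappa x_i\}_{i\in I}$, $S_2=\{y_j\}_{j\in J}$ and $S=S_1\cup S_2$.

The Gram matrix of these $x_i,y_j$ is $\mathrm{Id}+W$, with $\|W\|^2\le a^2rs\le\varepsilon$. Their inner products with $g(S)$ form a vector $w$ with entries $\sigma_i/\kappa$ and $1$, and $\|w\|^2\le2s$. Thus
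$$\|g(S)\|^2=w^\top(\mathrm{Id}+W)^{-1}w=\|w\|^2-\frac2\kappa\sum_{I\times J}\sigma_iY_{ij}+O(\varepsilon s).$$
Write $g_0=g(f(S))$, $g_1=g(f(S_1))$ and $g_2=g(f(S_2))$. For $l=1,2$, the vector $g_0-g_l$ is orthogonal to $f(S_l)$, so $\langle g_0,g_l\rangle=\|g_l\|^2$. Expanding $\|g_0-g_1-g_2\|^2\ge0$ and using (4), we get
$$2\langle g_1,g_2\rangle\ge\|g_1\|^2+\|g_2\|^2-\|g_0\|^2\ge\frac2\kappa\sum_{I\times J}\sigma_iY_{ij}-O(\varepsilon s).$$
On the other hand, Lemma 4 gives
$$\kappa\langle g_1,g_2\rangle=\sum_{I\times J}\sigma_i\langle u_i,v_j\rangle+O\Big(\varepsilon|I||J|\max_{I\times J}|\langle u_i,v_j\rangle|\Big).$$
Combine these, for $\sigma$ and for $-\sigma$. The term $O(\varepsilon\kappa s)=O(\varepsilon\sqrt{rs})$ is $O(\sqrt{c_2}\,ars)$. So for small $c_2$ and an absolute constant $C_2$,
$$\Big|\sum_{I\times J}\sigma_iE_{ij}\Big|\le\frac{ars}{32}+C_2\varepsilon|I||J|\Big(a+\max_{I\times J}|E_{ij}|\Big).\tag{6}$$

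*Step 2: large errors are rare.* Fix a row $i$, a sign $\sigma$ and $z\ge r^2a$. Let $J$ be any set of at most $s$ columns with $\sigma E_{ij}\in[z,2z)$. Since $3C_2\varepsilon\le\frac12$, inequality (6) gives $|J|\le ars/(16z)<s$. Hence the total number of such columns obeys the same bound. Summing over both signs and over $z=2^lr^2a$, $l\ge0$, we find that each row has at most $s/(4r)$ entries with $|E_{ij}|\ge r^2a$.

*Step 3: a bad rectangle.* Starting from $J_0$, repeat the following $r$ times. Pick a new row $i$ that splits the current set, at $\theta$ say. Choose $\sigma_i$ with $\sigma_i\theta\ge0$, and keep the columns with $\sigma_iE_{ij}\ge a/8$. For small $\varepsilon_0$,
$$\frac{N}{2(Kq)^r}\ge\frac{m}{2Kq^{2(r-1)}}\ge\frac{m\varepsilon}{2K}\ge2s.$$
So Proposition 2 applies each time, and at least $2s$ columns survive. By Step 2, at most $s/4$ of them have an entry of absolute value at least $r^2a$ in a chosen row. Applying (6) to the chosen rows and $s$ of the other survivors gives
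$$\tfrac18\le\tfrac1{32}+C_2\varepsilon(1+r^2).$$
Since $r\le1+\log(1/\varepsilon)$, this is false for small $\varepsilon_0$. Hence $t>c_0m\log q$. ∎

For $\varepsilon>\varepsilon_0$, a packing argument of the kind familiar from compressed sensing is enough.

**Lemma 5.** *For all $\varepsilon\le\frac14$, $t_A\gtrsim k\log(en/k)$.*

*Proof.* By (F2) and the bound $t_A\ge k-1$, we may assume that $k\ge3$ and that $n/k$ is large. Let $s=\lfloor(k-1)/2\rfloor$, $N=\lfloor(n-1)/4\rfloor$ and $X=\{0,\pm e_i,\pm\sqrt{2s}\,e_i:i\le N\}$. Let $f$ satisfy (A), and write $A\nu=\sum_i\nu_if(e_i)$. We claim that if $\nu$ has at most $2s$ nonzero coordinates, then for every $U\subseteq[N]$,
$$\sum_{i\in U}|\nu_i|\le3\sqrt{|U|}\,\|A\nu\|.\tag{7}$$
Assume $\nu\ne0$ and $U\ne\emptyset$. For each $i$ in the support of $\nu$, select one of $\pm e_i$ if $i\in U$, and one of $\pm\sqrt{2s}\,e_i$ otherwise. By collinearity and (5), the sign can be chosen so that the image is a positive multiple of $\nu_if(e_i)$. For the selected set $S$ we have $\langle g(f(S)),A\nu\rangle\ge\sum_{U}|\nu_i|/(1+\varepsilon)$, while (4) gives $\|g(f(S))\|\le(1+\varepsilon)\sqrt{|U|+1}$. This proves (7).

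For each $s$-set $T\subseteq[N]$, condition (A) provides a vector $\nu^T$ supported on $T$ with $\sum_i\nu_i^T=1$ and $\|A\nu^T\|\le s^{-1/2}$. Suppose $|T\cap T'|\le s/36$. By (7), $\sum_{T\cap T'}|\nu^T_i|\le\frac12$. Applying (7) to $\nu^T-\nu^{T'}$ with $U=T\setminus T'$ then gives $\|A\nu^T-A\nu^{T'}\|\ge s^{-1/2}/6$.

A random $s$-set meets a given one in more than $s/36$ elements with probability at most $2^s(s/N)^{s/36}$. So a greedy choice yields at least $2^{-s}(N/s)^{s/36}$ sets with pairwise intersections at most $s/36$. By a volume comparison there are at most $13^t$ of them, and so $t\gtrsim s\log(N/s)$. ∎

### 4.4 The Main Theorem

**Theorem 1.** *For all integers $2\le k\le n$ and all $0<\varepsilon\le\frac14$,*
$$t_V(n,k,\varepsilon)\asymp\min\Big\{n,\ \frac k\varepsilon+\frac{\log n}{\varepsilon^2},\ \frac{k}{\varepsilon^2}\log\Big(2+\frac{\varepsilon^2n}{k}\Big)\Big\},$$
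$$t_A(n,k,\varepsilon)\asymp\min\Big\{n,\ \frac{k}{\varepsilon^2}\log\frac{en}{k},\ \frac{k^2}{\varepsilon^2}\log\Big(2+\frac{\varepsilon^2n}{k^2}\Big)\Big\}.$$
*Both upper bounds are attained by linear maps.*

*Proof. Upper bound for volumes.* The second term is (F1). For the third we distinguish two cases.

*Case 1: $k\le\varepsilon^{-2}$.* Apply Proposition 1 with $\delta=\varepsilon/(8\sqrt k)\le1/k$. For a nondegenerate simplex on $s\le k$ points, the logarithm of the volume changes by at most $\delta s\sqrt{s-1}\le\varepsilon(s-1)/4$. Degenerate simplices stay degenerate. Since $e^{\varepsilon/2}\le1+\varepsilon$, the map $e^{-\varepsilon/4}A$ satisfies (V).

*Case 2: $k>\varepsilon^{-2}$.* Here $k\log(2+\varepsilon^2n/k)\ge k\log(2+n/k^2)\gtrsim k+\log n$, so (F1) suffices.

*Upper bound for affine distances.* It is enough to preserve all lengths in every span of $k$ points to within $e^{\pm\varepsilon/4}$, and then to scale by $e^{-\varepsilon/4}$. By (F4) and a union bound over $\binom nk$ spans, a normalized Gaussian matrix with $O(\varepsilon^{-2}k\log(en/k))$ rows does this. So does the map of Proposition 1 with $\delta=\varepsilon/(4k)$, which gives the third term.

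*Choice of parameters for the lower bounds.* Let $\varepsilon\le\varepsilon_0\le K^{-2}$ and $L=\log(1/\varepsilon)$. Given $b\ge1$ and $\Lambda\ge K$, let $r$ be the largest power of two not exceeding $R=\min\{b,\Lambda/K,L/(2\log K)\}$, and let $q=\lfloor\min\{\Lambda/r,e^{L/(2r)}\}\rfloor$. Then $r\le b$, $q\ge K$, $rq\le\Lambda$ and $q^{2r}\le1/\varepsilon$. Moreover,
$$r\log q\gtrsim\min\{L,\,R\log(2+\Lambda/R)\}\gtrsim\min\{\Lambda,\ L,\ b\log(2+\Lambda/b)\}.\tag{8}$$

*Lower bound for volumes.* Put $\Lambda=\varepsilon^2n$. In view of Lemma 3, it suffices to prove
$$t_V\gtrsim\varepsilon^{-2}\min\{\Lambda,\ \log n,\ k\log(2+\Lambda/k)\}.$$
This follows from (F2) if $k<4$ or $\Lambda<K$. It also follows from (F2) if $\varepsilon>\varepsilon_0$ or $\Lambda\ge1/\varepsilon$, because then $\log n\lesssim\log(2+\Lambda)$. In the remaining case $\log n\le3L$, and we apply Proposition 3 and (8) with $b=k/4$.

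*Lower bound for affine distances.* By (F2) and Lemma 5, we may assume $k\ge3$, $\varepsilon^2n\ge K$ and $\varepsilon\le\varepsilon_0$. Put
$$s=\min\{\lfloor(k-1)/2\rfloor,\lfloor\varepsilon^2n/K\rfloor\},\qquad\Lambda=\varepsilon^2n/s\ge K.$$
Proposition 4 with $r=1$ and $q=\lfloor\Lambda\rfloor$ gives $t_A\gtrsim\varepsilon^{-2}s\log\Lambda$. If $s=\lfloor\varepsilon^2n/K\rfloor$, this is $\gtrsim n$.

Otherwise $s\asymp k$, and $\log(en/k)\lesssim\log(n/s)=\log\Lambda+2L$. If $\Lambda\ge1/\varepsilon$, the same bound gives $t_A\gtrsim\varepsilon^{-2}k\log(en/k)$. If $\Lambda<1/\varepsilon$, then $L\gtrsim\log(en/k)$, and Proposition 4 and (8) with $b=s$ give
$$t_A\gtrsim\varepsilon^{-2}s\min\{\Lambda,\ L,\ s\log(2+\Lambda/s)\}.$$
Up to constants, these three terms are at least the three terms of the theorem. ∎

## 5 Applications

### 5.1 Angles

For $k=3$, the linear map constructed for (A) has singular values $\sigma_1,\sigma_2\in[(1+\varepsilon)^{-1},1]$ on the plane of every triangle of $X$. The induced map on directions has derivative $\sigma_1\sigma_2/\|f(u)\|^2$ at the unit vector $u$, and this lies between $(1+\varepsilon)^{-1}$ and $1+\varepsilon$. So all angles of $X$ can be preserved to within a factor $1+\varepsilon$, together with all heights and normalized areas, in $O(\varepsilon^{-2}\log(2+\varepsilon^2n))$ dimensions. This is the bound of [Jai26] for distances alone.

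### 5.2 Largest Simplices and Projective Clustering

Both of these problems are discussed in [Mag02]. Under (V), a largest $k$-point simplex of $f(X)$ corresponds to a simplex of $X$ whose volume is within $(1+\varepsilon)^{k-1}$ of the maximum. Under (A), the width of every clustering by flats spanned by fewer than $k$ input points is preserved to within $1+\varepsilon$. The two problems therefore have approximately equivalent instances in dimensions $t_V$ and $t_A$, respectively. These are existence statements: we do not claim that the map of Proposition 1 can be found in polynomial time.
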